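# Limits of Linear Programming for Steiner Tree via Planted Components

Claude

*Autonomous unpublished manuscript*

In the *Steiner tree* problem one looks for a cheapest tree connecting given terminals in a weighted undirected graph. Byrka, Grandoni, Rothvoß and Sanità showed that an LP relaxation based on components has integrality gap well below 2. This raises the question of how close to 1 the gap of a small LP can be.

We prove an unconditional lower bound. It applies to all LP relaxations whose constraints depend on the graph and the terminals, but not on the costs. For a constant $\gamma>0$ and a suitable terminal set in the complete graph on $N$ nodes, $N$ large, every such relaxation with integrality gap at most $17/16$ has at least $2^{N^\gamma}$ inequalities. The proof shows that component LPs are universal: if polynomial-size relaxations achieve some gap, then so does a constant level of an explicit hierarchy over rooted components.

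We also raise the lower bound on the integrality gap of the directed-component cut relaxation from $8/7$ to $320/279$.

Categories and Subject Descriptors: F.2.2 [**Computations on discrete structures**]: Non-numerical Algorithms and Problems

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Extended formulations, integrality gaps, network design, Sherali-Adams hierarchy

## 1. INTRODUCTION

An instance of the *Steiner tree* problem consists of an undirected graph $G=(V,E)$, non-negative edge costs $c$, and a set $R\subseteq V$ of *terminals*. A *Steiner tree* is a tree in $G$ containing $R$, and $opt$ denotes the minimum cost of such a tree. Nodes outside $R$ are *Steiner nodes*. By passing to shortest-path distances, one may assume that $G$ is complete and $c$ is a metric. (We allow distance zero between distinct nodes.)

Linear programming is central to the approximation of this problem. Byrka et al. [2013] obtained the ratio $\ln(4)+\varepsilon$ from the *directed-component cut relaxation* (DCR). This LP has a variable for each terminal subset with a distinguished *sink*, priced at the cost of a cheapest tree on the subset. For a fixed root $r\in R$, each non-empty $X\subseteq R\setminus\{r\}$ must be left by components of total value at least one. Here a component leaves $X$ if it has a terminal in $X$ and its sink outside $X$.

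The integrality gap of DCR is at most $\ln(4)$ [Goemans et al. 2012] and at least $8/7$ [Byrka et al. 2013]. The gap of the weaker *bidirected cut relaxation* (BCR) is at least $6/5$ [Vicari 2020] and at most $1.898$ [Byrka et al. 2024; Paschmanns and Traub 2026]. Very recently, Li et al. [2026] obtained a $1.288$-approximation from an LP whose components all contain the root.

Each of the lower bounds above concerns one particular LP, and leaves open whether further variables and constraints could bring the gap down to $1+\varepsilon$. It is **NP**-hard to approximate Steiner tree within a factor smaller than $96/95$ [Chlebík and Chlebíková 2008], but this limits LPs only under a complexity assumption. To our knowledge, no unconditional result excluded polynomial-size LPs of gap $1+\varepsilon$ for every $\varepsilon>0$.

We work in the standard model of extended formulations. Fix a complete graph and a terminal set. An *LP relaxation* is a system of linear equations and inequalities in edge variables $x\in\mathbb R^E$ and any auxiliary variables, such that the incidence vector of every Steiner tree extends to a solution. Its *size* is the number of inequalities. It has *gap at most* $\alpha$ if $\sum_e c(e)x_e\ge opt/\alpha$ for every solution and every metric $c$.

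The system need not be symmetric or efficiently computable. The only restriction is that the costs enter through the objective alone. The flow formulation of BCR and its linear lift-and-project strengthenings are examples. All that we use about such a system is the following consequence of LP duality.

THEOREM 1. *[Yannakakis 1991; Braun et al. 2015] Given an LP relaxation of size $s$ and gap at most $\alpha$, there are non-negative functions $\lambda_0,\dots,\lambda_s$ and $\sigma_0,\dots,\sigma_s$ such that*
$$c(T)-\frac1\alpha=\sum_{i=0}^s\lambda_i(c)\,\sigma_i(T)$$
*for every Steiner tree $T$ and every metric $c$ with $opt\ge1$.*

Here $\sigma_0=1$, the other $\sigma_i$ are the slacks of the inequalities, and the $\lambda_i$ are Farkas multipliers.

### 1.1 Our Results and Techniques

Our main theorem bounds the power of all LP relaxations at once.

THEOREM 2. *There is a constant $\gamma>0$ with the following property. For every large enough $N$, the complete graph on $N$ nodes has a terminal set for which every LP relaxation of gap at most $17/16$ has size at least $2^{N^\gamma}$.*

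No complexity assumption is involved. The same bound holds for any problem that contains Steiner tree as a special case, such as Steiner forest.

The proof goes through a *rooted-component hierarchy*, defined in Section 2. Its first level is the part of DCR that uses components with sink $r$ and at most $k$ further terminals, and covers each non-root terminal exactly once. Level $D$ adds variables for up to $D$ components at a time, in the manner of Sherali and Adams [1990]. We write $opt_{k,D}$ for its value. For constant $k$ and $D$ it is an explicit LP of polynomial size, and its bounds are as good in the worst case as those of any small LP.

THEOREM 3. *Let $C\ge1$ be an integer. Suppose that for every large enough $N$ and every terminal set, the complete graph on $N$ nodes has an LP relaxation of size at most $N^C$ and gap at most $\alpha$. Then, for every $k$ and for $D=162Ck^2$, every instance satisfies $opt_{k,D}\ge opt/\alpha$.*

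Together with a reduction of Li et al. [2026], this implies that the mere existence of such relaxations gives a polynomial-time algorithm that estimates $opt$ within a factor $\alpha+\varepsilon$ (Corollary 12).

Statements of this kind are known for constraint satisfaction problems [Chan et al. 2016; Kothari et al. 2017]. There, a small hard instance is hidden among many dummy variables, and every assignment to the large instance restricts to an assignment to the small one. This fails for Steiner tree. If we hide a few real terminals among many dummies, a typical tree attaches the real terminals to dummies, and says nothing about the small instance.

We therefore *plant* components of the small instance in an otherwise random solution of the large one. If the planted components are disjoint, neither the costs nor the solution alone reveals anything about them. Our *Rectangle Lemma* rests on the fact that a single term of Theorem 1 can essentially detect only a few of them, and so cannot refute a solution of the hierarchy. It then remains to find an instance on which polynomially many levels fail. We use a long path of Steiner nodes, wired to the terminals at random.

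Finally, we improve the lower bound for DCR itself.

THEOREM 4. *The integrality gap of DCR is at least $320/279>1.146$.*

We have not optimized $\gamma$, and our value is very small. The best gap achievable in polynomial size remains open. So does the analogous question for semidefinite programs, to which our proof does not apply.

### 1.2 Related Work

The link between LP size and non-negative factorizations is due to Yannakakis [1991]. Braun et al. [2015] extended it to approximations. Fiorini et al. [2015] proved superpolynomial lower bounds for the TSP polytope. Rothvoß [2017] proved an exponential bound for the matching polytope by testing rectangles against one linear functional, which is also our strategy.

The closest earlier results are the following. Chan et al. [2016] and Kothari et al. [2017] showed that the Sherali-Adams hierarchy is essentially optimal among LPs for constraint satisfaction. Sinha [2018] bounded the size of LPs that approximate the matching polytope within $1+\varepsilon$. Matchings share the packing structure of our problem, but for them polynomial size suffices when $\varepsilon$ is fixed.

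We borrow several tools. The splitting of a rectangle into well-spread pieces in Section 3.2 follows Göös et al. [2016] and Kothari et al. [2017]. The use of Gaussian vectors with truncated, exponentially decaying correlations in Section 5.2 follows Charikar et al. [2009]. The first level of our hierarchy is the set-partitioning LP of Li et al. [2026] without their additional inequalities. The instance in Section 6 modifies the layered version of Skutella's graph given by Byrka et al. [2013].

### 1.3 Organization

Section 2 defines the hierarchy. Section 3 proves the Rectangle Lemma. In Section 4 we transfer gaps from the hierarchy to arbitrary LPs and prove Theorem 3. Section 5 constructs the gap instance and proves Theorem 2. Section 6 deals with DCR.

## 2. PRELIMINARIES

Fix an instance, a root $r\in R$, and an integer $k\ge1$. Let $U:=R\setminus\{r\}$ and $m:=|U|$. A *group* is a non-empty set $S\subseteq U$ with $|S|\le k$. Its cost $c(S)$ is the minimum cost of a tree containing $S\cup\{r\}$. We denote the set of groups by $\mathbf S$.

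A *packing* is a set $A$ of pairwise disjoint groups, and $U(A)$ is their union. A packing is *in* $W\subseteq U$ if $U(A)\subseteq W$. For $J\subseteq U$, we write $A[J]$ for the set of groups of $A$ that meet $J$.

Level $D\ge1$ of the *rooted-component hierarchy* has a variable $y_A\ge0$ for each packing $A$ with $|A|\le D$:
$$
\begin{aligned}
\min\ &\sum_{S\in\mathbf S}c(S)\,y_{\{S\}} &&\text{(RCH)}\\
s.t.\ & y_\emptyset=1;\\
&\sum_{S\ni u,\ S\cap U(A)=\emptyset}y_{A\cup\{S\}}=y_A, &&\forall A:\ |A|<D,\ \ \forall u\in U\setminus U(A).
\end{aligned}
$$
Its optimal value is $opt_{k,D}$. A partition of $U$ into groups gives a feasible solution, with $y_A=1$ if $A$ is contained in the partition and $y_A=0$ otherwise. The constraints imply
$$0\le y_{A'}\le y_A\le1\qquad\text{whenever }A\subseteq A'. \tag{1}$$

Every real function $g$ on packings can be written as
$$g(P)=\sum_{A\subseteq P}\hat g(A),\qquad\text{where}\qquad \hat g(A):=\sum_{P\subseteq A}(-1)^{|A\setminus P|}g(P).$$
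A feasible solution $y$ therefore defines a linear functional
$$\Lambda(g):=\sum_{|A|\le D}y_A\,\hat g(A).$$
One should think of $\Lambda(g)$ as the value that $g$ takes on the fractional partition $y$. It may be negative even if $g\ge0$.

LEMMA 5. *Let $u\in U$, and suppose that $g(P)=0$ whenever $u\in U(P)$. Then $|\Lambda(g)|\le\sum_{|A|=D}|\hat g(A)|$.*

PROOF. A packing that covers $u$ has a unique representation $A\cup\{S\}$ with $u\in S$ and $u\notin U(A)$. The assumption gives $\hat g(A\cup\{S\})=-\hat g(A)$. By the constraints of RCH, these terms of $\Lambda(g)$ cancel the terms with $u\notin U(A)$ and $|A|<D$. The remaining terms have $|A|=D$, and $y_A\le1$ by (1). □

We write $[n]:=\{1,\dots,n\}$. Expectations are over the uniform distribution unless stated otherwise.

## 3. PLANTED COMPONENTS

In this section we define the planted distributions (Section 3.1), decompose the functions that they induce (Section 3.2), and prove the Rectangle Lemma (Section 3.3). Costs play no role here.

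Fix integers $d\ge1$ and $K\ge\max\{(m+1)^k,10d\}$, and put
$$q:=K^{24k+12},\qquad n:=qK^2.$$
Since $|\mathbf S|+1\le K$, at most $K^\ell$ packings have at most $\ell$ groups.

### 3.1 The Planted Distributions

Let $W\subseteq U$. A *placement* on $W$ is a vector $a\in[n]^W$, and $a_I$ denotes its restriction to $I\subseteq W$. A *catalogue* $b$ consists of $q$ entries $b_{S,1},\dots,b_{S,q}\in[n]^S$ for every $S\in\mathbf S$. In Section 4, placements will encode cost functions and catalogues will encode solutions.

For a packing $P$ in $W$, the distribution $\mu_P$ is defined as follows.

> Draw $a$ and $b$ uniformly and independently. For each $S\in P$, choose $j\in[q]$ uniformly and overwrite $b_{S,j}$ by $a_S$.

Since the groups in $P$ are disjoint, both $a$ and $b$ are uniformly distributed under $\mu_P$.

Let $\varphi$ and $\psi$ be $[0,1]$-valued functions of placements and catalogues, respectively. We study the function
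$$\rho_{\varphi,\psi}(P):=E_{\mu_P}[\varphi(a)\psi(b)].$$
By the Cauchy-Schwarz inequality,
$$0\le\rho_{\varphi,\psi}(P)\le\sqrt{E[\varphi]\,E[\psi]}. \tag{2}$$

We call $\varphi$ *spread* if $E[\varphi\mid a_I=\tau]\le K^{12|I|}E[\varphi]$ for all $I\subseteq W$ and $\tau\in[n]^I$. We call a function $h$ on the packings in $W$ *flat* if $|\hat h(A)|\le K^{-4|A|}h(\emptyset)$ for all $A$. A flat function satisfies
$$\sum_{A\ne\emptyset}|\hat h(A)|\le h(\emptyset)\sum_{\ell\ge1}K^{-3\ell}\le h(\emptyset), \tag{3}$$
and in particular it is non-negative.

LEMMA 6. *If $\varphi$ is spread and $E[\psi]\ge K^{-10d}$, then $\rho:=\rho_{\varphi,\psi}$ is flat.*

PROOF. Note that $\rho(\emptyset)=E[\varphi]E[\psi]$. Let $A=\{S_1,\dots,S_\ell\}$ be a non-empty packing in $W$, and define
$$\Phi(\tau_1,\dots,\tau_\ell):=E[\varphi\mid a_{S_1}=\tau_1,\dots,a_{S_\ell}=\tau_\ell].$$
Let $E_i$ be the operator that averages over the $i$-th argument, and let $\Phi^\circ:=\prod_i(\mathrm{Id}-E_i)\Phi$. This function has mean zero in each argument. Since $\varphi$ is spread, $|\Phi^\circ|\le(2K^{12k})^\ell E[\varphi]$.

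For $P\subseteq A$ we can sample $\mu_P$ in the opposite order. First draw $b$ and $j_1,\dots,j_\ell$ uniformly. Then set $a_{S_i}:=b_{S_i,j_i}$ for $S_i\in P$, and draw the rest of $a$ uniformly. The alternating sum over $P\subseteq A$ now gives
$$\hat\rho(A)=E_b[\psi(b)Z(b)],\qquad Z(b):=q^{-\ell}\sum_{j\in[q]^\ell}\Phi^\circ(b_{S_1,j_1},\dots,b_{S_\ell,j_\ell}).$$

Let $p:=10d$, and expand $E[Z^p]$ as an average over $p$ index vectors $j^1,\dots,j^p$. A term vanishes if, for some $i$, some value occurs exactly once among $j^1_i,\dots,j^p_i$. So in a non-zero term each of these $\ell$ sequences takes at most $p/2$ values. At most $q^{p/2}(p/2)^p$ of the $q^p$ possible sequences do so. Hence
$$\|Z\|_p\le\Big(\frac{p}{2\sqrt q}\Big)^\ell(2K^{12k})^\ell E[\varphi]\le K^{-5\ell}E[\varphi].$$
By Hölder's inequality, $0\le\psi\le1$, and $E[\psi]^{-1/p}\le K$,
$$|\hat\rho(A)|\le E[\psi]^{1-1/p}\,\|Z\|_p\le K^{1-5\ell}\rho(\emptyset)\le K^{-4\ell}\rho(\emptyset).\qquad\square$$

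### 3.2 A Decomposition into Atoms

If $\varphi$ is not spread, it carries information about the placement of some terminals. We will inspect how $P$ covers these terminals, and recurse on the others.

Let $J\subseteq W$, let $Q$ be a packing in $J$, and let $h$ be a flat function on the packings in $W\setminus J$. The *atom* $(J,Q,h)$ is the following function on the packings in $W$:
$$g(P):=\begin{cases}h(P\setminus Q)&\text{if }P[J]=Q;\\0&\text{otherwise.}\end{cases}$$
Its *order* is $|Q|+|J\setminus U(Q)|$. Atoms are non-negative, and non-negative multiples of atoms are atoms.

LEMMA 7. *For all $W$, $\varphi$, $\psi$ and every integer $t\le d$, the function $\rho_{\varphi,\psi}$ is a finite sum of atoms of order at most $t$, plus a function $err$ with $0\le err\le K^{-5t}\sqrt{E[\varphi]}$.*

PROOF. We use induction on $t$. If $t\le0$ or $E[\psi]<K^{-10t}$, then by (2) we can take $err:=\rho_{\varphi,\psi}$. So assume that $t\ge1$ and $E[\psi]\ge K^{-10t}\ge K^{-10d}$.

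Start with $\varphi^1:=\varphi$. While $\varphi^i$ is not spread, choose a violating pair $(I_i,\tau_i)$, where necessarily $I_i\ne\emptyset$. Split off the *piece* $\varphi_i:=\varphi^i\cdot\mathbf 1[a_{I_i}=\tau_i]$, and let $\varphi^{i+1}:=\varphi^i-\varphi_i$. The support shrinks in each step, so we end with a spread function, possibly zero. By Lemma 6 it contributes an atom of order zero.

Let $M_i:=E[\varphi^i]$ and $w_i:=E[\varphi_i]=M_i-M_{i+1}$. The violation in step $i$ says that
$$n^{|I_i|}w_i>K^{12|I_i|}M_i. \tag{4}$$

Consider one piece, and abbreviate $I:=I_i$. Let $Q$ be a packing in $W$ all of whose groups meet $I$, and put $J:=I\cup U(Q)$. The conditions $P[I]=Q$ and $P[J]=Q$ are equivalent, and $|Q|+|J\setminus U(Q)|\le|I|$.

For $\tau\in[n]^J$, let $\varphi_{i,\tau}$ be the function on $[n]^{W\setminus J}$ obtained from $\varphi_i$ by fixing $a_J=\tau$. Let $\psi_\tau(b)$ be the expected value of $\psi$ after overwriting, for each $S\in Q$, a random entry $b_{S,j}$ by $\tau_S$. If $P[J]=Q$, then
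$$\rho_{\varphi_i,\psi}(P)=n^{-|I|}\,E_\tau\big[\rho_{\varphi_{i,\tau},\psi_\tau}(P\setminus Q)\big],$$
where $\tau$ is uniform among the vectors that agree with $\tau_i$ on $I$.

Apply the inductive hypothesis to each function on the right, with ground set $W\setminus J$ and parameter $t-|I|$. Each resulting atom $(J',Q',h)$ gives an atom $(J\cup J',Q\cup Q',h)$ on $W$, of order at most $t$. We do this for all choices of $Q$.

A given $P$ satisfies $P[I]=Q$ for exactly one $Q$. By concavity of the square root, the error of the piece at $P$ is therefore at most
$$
\begin{aligned}
n^{-|I|}K^{-5(t-|I|)}\sqrt{n^{|I|}w_i}
\ &\overset{(4)}{\le}\ K^{-5t}K^{-|I|}\frac{w_i}{\sqrt{M_i}}\\
&\le\ K^{-5t}\frac{M_i-M_{i+1}}{2\sqrt{M_i}}\\
&\le\ K^{-5t}\big(\sqrt{M_i}-\sqrt{M_{i+1}}\big).
\end{aligned}
$$
The sum over all pieces telescopes to at most $K^{-5t}\sqrt{E[\varphi]}$. □

### 3.3 The Rectangle Lemma

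From now on $W=U$.

LEMMA 8. *[Rectangle Lemma] Let $y$ be feasible for level $D=2d$ of RCH. Then all $[0,1]$-valued functions $\varphi$ and $\psi$ satisfy*
$$\Lambda(\rho_{\varphi,\psi})\ge-2K^{-d}.$$

PROOF. Apply Lemma 7 with $t=d$. The error term satisfies
$$|\Lambda(err)|\le K^{2d}\cdot2^{2d}\cdot K^{-5d}\le K^{-d}.$$
Let $g=(J,Q,h)$ be one of the atoms. The definition of $\hat g$ gives
$$\hat g(A)=\begin{cases}(-1)^{|A[J]\setminus Q|}\ \hat h(A\setminus A[J])&\text{if }Q\subseteq A;\\0&\text{otherwise.}\end{cases}$$

Suppose first that $J=U(Q)$. Then $Q\subseteq A$ implies $A[J]=Q$. By (1) and (3),
$$\Lambda(g)\ge y_Q\Big(h(\emptyset)-\sum_{A'\ne\emptyset}|\hat h(A')|\Big)\ge0.$$

Otherwise there is a terminal $u\in J\setminus U(Q)$, and $g$ vanishes on every packing that covers $u$. If $Q\subseteq A$, then $|A[J]|$ is at most the order of $g$, hence at most $d$. So for $|A|=2d$ we have $|\hat g(A)|\le K^{-4d}h(\emptyset)=K^{-4d}g(Q)$. Lemma 5 yields
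$$\Lambda(g)\ge-K^{-2d}g(Q).$$

All atoms and the error term are non-negative. Hence, for each fixed $Q$, the values $g(Q)$ sum to at most $\rho_{\varphi,\psi}(Q)\le1$. There are at most $K^d$ choices of $Q$, so the atoms together contribute at least $-K^{-d}$. □

## 4. FROM THE HIERARCHY TO ARBITRARY LPS

We next show that a gap instance for RCH defeats every small LP.

THEOREM 9. *Let $k\ge1$, $d\ge80k^2$, $\alpha\ge1$ and $\delta>0$. Suppose that some instance $H$ with $m$ non-root terminals and $opt>0$ satisfies*
$$opt_{k,2d}\le\Big(\frac1\alpha-\delta\Big)\,opt.$$
*Let $K\ge\max\{(m+1)^k,\,10d,\,8k^2/\delta\}$ be an integer, and let $N\ge K^{40k^2}$. Then the complete graph on $N$ nodes has a terminal set for which every LP relaxation of gap at most $\alpha$ has size at least $K^{d/2}$.*

Replace $H$ by its metric closure, and scale its costs so that $opt=1$. Then $c(S)\le1$ for every group $S$. Choose a cheapest tree on $S\cup\{r\}$ in which all other nodes have degree at least three. It has at most $2k$ nodes. Subdivide each edge once, splitting its cost evenly, and call the result $T_S$. This tree has at most $4k$ nodes and edges.

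Let $q$ and $n$ be as in Section 3. We build a graph $G$ with terminal set $\{r\}\cup(U\times[n])$ as follows.

- Every terminal $(u,i)$ has a *direct edge* to $r$.
- For every group $S$ and every $\tau\in[n]^S$ there is a *copy* $T_{S,\tau}$ of $T_S$. In it, each $u\in S$ is replaced by $(u,\tau_u)$, the root is kept, and all other nodes are new Steiner nodes.

The graph $G$ is simple. Its numbers of nodes and of edges are both at most
$$1+mn+4k|\mathbf S|n^k\le K^2n^k\le K^{40k^2}.$$

A placement $a\in[n]^U$ defines edge costs $c_a$. Call the terminals $(u,a_u)$ *real*, and the copies $T_{S,a_S}$ *faithful*. Edges of faithful copies keep their cost from $T_S$. Any other edge costs $1$ if it is incident to a real terminal, and $0$ otherwise.

LEMMA 10. *Every Steiner tree in $G$ has $c_a$-cost at least $1$.*

PROOF. The claim is clear if the tree uses an edge at a real terminal that lies outside the faithful copies. Otherwise, the path from each real terminal to $r$ stays within faithful copies, since all their non-root terminals are real. The union of these paths maps to a connected subgraph of $H$ that contains $U\cup\{r\}$ and costs no more. □

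A catalogue $b$ defines a multiset $F_b$ of edges. It consists of all copies $T_{S,b_{S,j}}$, together with the direct edges of those terminals that lie in none of these copies. Clearly $F_b$ contains a Steiner tree $T_b$. Moreover,
$$c_a(F_b)\le4kq|\mathbf S|+m\le n. \tag{5}$$

LEMMA 11. *Let $f(P):=E_{\mu_P}[c_a(F_b)]$, and let $y$ be optimal for level $2d$ of RCH on $H$. Then $\Lambda(f)\le1/\alpha-\delta/2$.*

PROOF. Let $\kappa_S$ be the expectation of $c_a(T_{S,\tau})$ for independent uniform $a$ and $\tau$. A copy costs at most $4k$, and it costs nothing unless it contains a real terminal. Hence $0\le\kappa_S\le4k^2/n$.

Each $S\in P$ contributes one faithful copy, and all entries that are not overwritten are independent of $a$. If $u\in U(P)$, the direct edge of $(u,a_u)$ is not used. If $u\notin U(P)$, no entry of a group containing $u$ is overwritten. The direct edge is then used with a probability $\pi$ that depends neither on $P$ nor on $u$. Therefore
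$$f(P)=q\sum_{S\in\mathbf S}\kappa_S+\sum_{S\in P}\big(c(S)-\kappa_S\big)+\pi\Big(m-\sum_{S\in P}|S|\Big).$$
The constraints for $A=\emptyset$ give $\sum_S|S|\,y_{\{S\}}=m$. Consequently,
$$\Lambda(f)\le\frac{4k^2qK}{n}+opt_{k,2d}\le\frac\delta2+\frac1\alpha-\delta.\qquad\square$$

PROOF OF THEOREM 9. Let $\bar c_a$ be the shortest-path metric of $c_a$. Extend it to $N$ nodes by adding Steiner nodes at distance zero from $r$. By Lemma 10, its optimum is at least $1$.

Consider an LP relaxation of size $s$ and gap at most $\alpha$. We have
$$c_a(F_b)-\frac1\alpha=\Big(\bar c_a(T_b)-\frac1\alpha\Big)+(c_a-\bar c_a)(T_b)+c_a(F_b\setminus T_b).$$
By Theorem 1, the first summand is a sum of $s+1$ products of a non-negative function of $a$ with a non-negative function of $b$. Each of the other two summands is a sum of such products, one per edge of $G$. In total there are $s'\le s+3K^{40k^2}$ products.

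By (5), each product is at most $n$ everywhere. It can thus be written as $n\,\varphi_i(a)\psi_i(b)$ with $[0,1]$-valued $\varphi_i$ and $\psi_i$. Taking expectations under $\mu_P$, we obtain
$$f(P)-\frac1\alpha=n\sum_{i=1}^{s'}\rho_{\varphi_i,\psi_i}(P)\qquad\text{for every packing }P.$$

Now apply $\Lambda$ to both sides. Lemma 11 and the Rectangle Lemma 8 give $-\delta/2\ge-2ns'K^{-d}$. Hence
$$s'\ge\frac{\delta K^d}{4n}\ge K^{d-24k-15}\ge K^{d/2+1}.$$
Since $40k^2\le d/2$, we conclude that $s\ge(K-3)K^{d/2}\ge K^{d/2}$. □

PROOF OF THEOREM 3. Let $d:=81Ck^2$, and suppose that some instance has $opt_{k,2d}<opt/\alpha$. Then Theorem 9 applies for some $\delta>0$ and all large $K$. For $N=K^{40k^2}$ it forces size at least $K^{d/2}>N^C$, a contradiction. □

The value $opt_{k,D}$ can exce$\text{e}$d $opt$, because every group pays for its own connection to the root. This loss can be made negligible.

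COROLLARY 12. *Under the assumption of Theorem 3, for every fixed $\varepsilon>0$ one can compute in polynomial time a number between $opt/\alpha$ and $(1+\varepsilon)^2\,opt$.*

PROOF. Li et al. [2026, Lemmas 2.3, 3.1, 3.2 and the proof of Lemma 4.2] show the following. There is a constant $k$ such that from any instance one can compute, in polynomial time, several collections of instances with these properties:

(a) In each collection the optima sum to at least $opt$, and in some collection they sum to at most $(1+\varepsilon)\,opt$.

(b) Each of the instances has a partition into groups of size at most $k$ whose total cost is at most $1+\varepsilon$ times its optimum.

Sum the values $opt_{k,162Ck^2}$ over each collection, and output the smallest sum. The lower bound follows from (a) and Theorem 3. The upper bound follows from (a) and (b). □

## 5. A GAP INSTANCE FOR THE HIERARCHY

Let $k:=10^4$, and let $m$ be a large multiple of $k$. The random instance $H_m$ has a root $r$, a set $U$ of $m$ further terminals, and a path of $6m$ Steiner nodes. Its edges are as follows.

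- The edges of the path cost $1/6$.
- Every Steiner node is joined to $r$ by an edge of cost $1$.
- We draw a uniformly random bijection between $U\times\mathbb Z_6$ and the Steiner nodes. The node matched with $(u,j)$ is joined to $u$ by an edge of cost $1$.

A fractional solution can use long stretches of the path to an extent of $1/6$ each, at a total cost close to $7m/6$. We show that Steiner trees are more expensive (Section 5.1), and that the hierarchy does not notice this (Section 5.2).

### 5.1 The Integral Optimum

LEMMA 13. *With probability $1-o(1)$, the instance $H_m$ has $opt\ge1.24\,m$.*

PROOF. For a set $X$ of Steiner nodes, let $runs(X)$ be the number of maximal subpaths that it induces. Call $X$ *dominating* if every terminal in $U$ has a neighbor in $X$.

The Steiner nodes $X$ of any Steiner tree form a dominating set. The tree has $m+|X|$ edges, of which at most $|X|-runs(X)$ lie on the path. So it costs at least
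$$m+\tfrac16\big(|X|+5\,runs(X)\big).$$
It thus suffices to exclude dominating sets with $|X|+5\,runs(X)<1.44\,m$.

Fix $X$, and let $p:=|X|/(6m)$. The pairs $(u,j)$ matched to $X$ form a uniformly random set of size $|X|$. Equivalently, mark each pair independently with probability $p$, and condition on having $|X|$ marks. This is the most likely number of marks, so it has probability at least $1/(6m+1)$. Weighting each mark by a factor $z\in(0,1)$, we get
$$\Pr[X\text{ is dominating}]\le(6m+1)\,z^{-|X|}\Big((1-p+zp)^6-(1-p)^6\Big)^m.$$

Take $z:=1-0.95^5$. By differentiation, the last bracket is largest over $p\in[0,1]$ when $1-p=0.95\,(1-p+zp)$. Its value there is
$$\frac{z^6}{(1-0.95^6)^5}<0.103.$$

Let $\xi:=0.223$, so that $\xi/z<0.986=:x$ and $\xi^5<0.00056=:s$. Every set that we want to exclude satisfies $\xi^{|X|+5\,runs(X)-1.44m}\ge1$. The expected number of such dominating sets is therefore at most
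$$(6m+1)\,\big(0.103\,\xi^{-1.44}\big)^m\sum_X x^{|X|}s^{runs(X)}.$$

The last sum is the first row sum of the $6m$-th power of the matrix $\begin{pmatrix}1&sx\\1&x\end{pmatrix}$. Its eigenvalues are the two roots of $(\zeta-1)(\zeta-x)=sx$. They are positive, and they are below $1.018$ because $0.018\cdot0.032>s$. So the sum is $O(1.018^{6m})=O(1.113^m)$. Finally,
$$0.103\cdot1.113<0.115<\xi^{1.44},$$
and the expectation tends to zero. □

### 5.2 A Fractional Solution

Cut the path into $6m/k$ *segments* of $k$ nodes each. Let $B$ be the bipartite multigraph on $U$ and the segments that has one edge for each pair $(u,j)$. This edge joins $u$ to the segment $seg(u,j)$ containing the node matched with $(u,j)$.

A cycle of length $2i\le m$ in $B$ is described by $i$ terminals and two distinct indices for each of them. There are at most $(30m)^i$ such descriptions. Each one requires $i$ disjoint pairs of elements of $U\times\mathbb Z_6$ to be matched into a common segment, which has probability at most $(k/(5m))^i$. The expected number of these cycles is hence at most $(6k)^i$.

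Put
$$L:=\Big\lfloor\frac{\ln m}{2\ln(6k)}\Big\rfloor.$$
By Markov's inequality and Lemma 13, we can fix an instance with $opt\ge1.24\,m$ and at most $4\sqrt m$ cycles of length at most $2L$. Delete one edge from each such cycle, and call the resulting graph $B^*$. Between any two nodes, $B^*$ has at most one non-backtracking walk of length at most $L$.

Our aim is to label the nodes of $B$ by elements of $\mathbb Z_6$ so that
$$label(seg(u,j))=label(u)-j \tag{6}$$
for most edges. The next lemma shows that this can be done locally.

LEMMA 14. *There is a constant $\beta\in(0,1)$ such that the following holds for large $m$. Each set $Y$ of at most $m^\beta$ nodes of $B^*$ has a distribution over its labelings, such that:*

*(a) for $Y'\subseteq Y$, the distribution of $Y'$ is the marginal of that of $Y$;*

*(b) each single label is uniformly distributed;*

*(c) each edge of $B^*$ violates (6) with probability at most $10^{-5}$.*

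PROOF. Let $\omega:=e^{2\pi\mathrm i/6}$, and let $\lambda<1$ be a constant close to $1$. Give the edge for $(u,j)$ the *phase* $\omega^j$ when traversed away from $u$, and $\omega^{-j}$ when traversed towards $u$. The phase of a walk is the product of the phases of its steps.

Define a Hermitian matrix $\Sigma$ as follows. If $B^*$ has a non-backtracking walk of length $\ell\le L$ from $v$ to $v'$, then $\Sigma(v,v')$ is $\lambda^\ell$ times its phase. Otherwise $\Sigma(v,v')=0$. We claim that, for large $m$,
$$\Sigma_{Y\times Y}+(1-\lambda)\,\mathrm{Id}\ \text{ is positive definite whenever }|Y|\le\lambda^{-L/10}. \tag{7}$$

Let $B'$ be the union of all non-backtracking walks of length at most $L$ with both ends in $Y$. It has $\nu\le|Y|^2(L+1)\le\lambda^{-L/4}$ nodes. Let $A_\ell(v,v')$ be the sum of the phases of all non-backtracking walks of length $\ell$ from $v$ to $v'$ in $B'$.

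Such a walk is determined by its start, its end, and every $L$-th node. So for $\ell>L$, at most $\nu^{\lceil\ell/L\rceil}\le\lambda^{-\ell/2}$ of these walks start at a given node. As $A_\ell$ is Hermitian, this number also bounds its operator norm. Therefore $M(s):=\sum_{\ell\ge0}s^\ell A_\ell$ converges uniformly for $s\in[0,\lambda]$, and for large $m$,
$$\sum_{\ell>L}\lambda^\ell\|A_\ell\|\le\sum_{\ell>L}\lambda^{\ell/2}\le1-\lambda. \tag{8}$$

Let $\Delta$ be the diagonal degree matrix of $B'$. Appending a step to a walk gives the recurrences familiar from the Ihara-Bass formula:
$$A_1^2=A_2+\Delta,\qquad A_\ell A_1=A_{\ell+1}+A_{\ell-1}(\Delta-\mathrm{Id})\quad(\ell\ge2).$$
They imply
$$M(s)\big(\mathrm{Id}-sA_1+s^2(\Delta-\mathrm{Id})\big)=(1-s^2)\,\mathrm{Id}.$$
So the Hermitian matrix $M(s)$ is invertible throughout $[0,\lambda]$. Since $M(0)=\mathrm{Id}$, continuity shows that $M(\lambda)$ is positive definite. The $Y\times Y$ block of $\sum_{\ell\le L}\lambda^\ell A_\ell$ equals $\Sigma_{Y\times Y}$, and (7) follows from (8).

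Now let $(Z_v)_{v\in Y}$ be the circularly symmetric complex Gaussian vector whose covariance is the matrix in (7). Give $v$ the label $j$ if $\arg Z_v\in[2\pi j/6,\,2\pi(j+1)/6)$. The covariances do not depend on $Y$, which gives (a). Circular symmetry gives (b).

For an edge $(u,j)$ of $B^*$, the variables $\omega^{-j}Z_u$ and $Z_{seg(u,j)}$ have variance $2-\lambda$ and covariance $\lambda$. The probability that they lie in different sectors depends only on $\lambda$, and tends to zero as $\lambda\to1$. So (c) holds for a suitable constant $\lambda$. Finally, $\lambda^{-L/10}\ge m^\beta$ for some constant $\beta>0$. □

LEMMA 15. *For large $m$ and $1\le D\le m^\beta/(7k)$, one has $opt_{k,D}\le1.167\,m$.*

PROOF. Any labeling of all nodes of $B$ defines a partition of $U$ into groups, as follows. A segment is *active* if its label is $0$. A terminal $u$ *follows* the segment $seg(u,label(u))$. The followers of an active segment form one group, if there are any. A terminal that follows an inactive segment is *stray*, and forms a group by itself.

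The group containing $u$ is determined by the labels of the segments adjacent to $u$ and of their terminals. These are at most $7k$ labels. For a packing $A$ with $|A|\le D$, the event that all groups of $A$ occur in the partition is thus determined by at most $m^\beta$ labels. Let $y_A$ be its probability under Lemma 14. This is well defined by (a), because an event determined by each of two sets of labels is determined by their intersection.

Consider the constraint of RCH for $A$ and $u$. All events in it are determined by one common set of at most $7kD$ labels. If the groups of $A$ occur, then exactly one further group contains $u$, and it is disjoint from $U(A)$. Hence $y$ is feasible.

The group $S$ of an active segment costs at most $1+k/6+|S|$, and a stray terminal costs at most $2$. By (b), each segment is active with probability $1/6$. So the cost of $y$ is at most
$$\frac mk\Big(1+\frac k6\Big)+m+\sum_{u\in U}\Pr[u\text{ is stray}].$$
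A terminal whose six edges satisfy (6) is not stray. By (c), the last sum is at most $6\cdot10^{-5}m+4\sqrt m$. For large $m$ the total is at most $(7/6+3\cdot10^{-4})\,m<1.167\,m$. □

PROOF OF THEOREM 2. Let $\delta:=4\cdot10^{-5}$, so that $1.167/1.24\le16/17-\delta$. Given a large $N$, let $m$ be the largest multiple of $k$ with $(m+1)^{40k^3}\le N$. Put $K:=(m+1)^k$ and $d:=\lfloor m^\beta/(14k)\rfloor$.

By Lemmas 13 and 15, the instance fixed above satisfies the assumptions of Theorem 9 with $\alpha=17/16$. Every LP relaxation of gap at most $17/16$ for the resulting terminal set therefore has size at least $K^{d/2}\ge2^d$. Since $k$ and $\beta$ are constants, $d\ge N^\gamma$ for some constant $\gamma>0$. □

## 6. INTEGRALITY GAP OF DCR

For DCR itself, a single instance gives a larger gap. The bound $8/7$ comes from Skutella's graph, which encodes a Set Cover instance over $\mathbb Z_2^3$. Byrka et al. [2013] stack copies of this graph to obtain a better bound for BCR. We use two levels, and choose a larger dimension for the upper one.

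PROOF OF THEOREM 4. Let $g,h$ range over the $31$ non-zero vectors of $\mathbb Z_2^5$, and let $i,j$ range over the $7$ non-zero vectors of $\mathbb Z_2^3$. The graph has a root $r$, Steiner nodes $v_h$ and $w_{g,i}$, and $217$ further terminals $t_{g,j}$. It has the following edges, all of cost $1$:

- $\{r,v_h\}$ for all $h$;
- $\{v_h,w_{g,i}\}$ whenever $h\cdot g=1$;
- $\{w_{g,i},t_{g,j}\}$ whenever $i\cdot j=1$.

Consider a Steiner tree. For each $g$, the vectors $i$ with $w_{g,i}$ in the tree must span $\mathbb Z_2^3$. Otherwise some $j$ is orthogonal to all of them, and $t_{g,j}$ has no neighbor in the tree.

Likewise, the vectors $h$ with $v_h$ in the tree must span $\mathbb Z_2^5$. Otherwise some $g$ is orthogonal to all of them, and the nodes with first index $g$ are cut off from $r$. So the tree has at least $1+5+3\cdot31+217=316$ nodes, and $opt\ge315$.

For each of the $217$ pairs $(h,i)$, take the component with sink $r$ on the $64$ terminals $t_{g,j}$ with $h\cdot g=1$ and $i\cdot j=1$. It can be connected through $v_h$ and $16$ nodes $w_{g,i}$, so it costs at most $1+16+64=81$.

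Every terminal $t_{g,j}$ lies in $16\cdot4=64$ of these components. Giving each of them the value $1/64$ is therefore feasible for DCR. The integrality gap is at least
$$\frac{315}{217\cdot81/64}=\frac{320}{279}.\qquad\square$$
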